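# Fully Dynamic Data Structures from Insertion-Only Streaming Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A streaming algorithm summarizes a growing dataset in little memory, but it usually has no way of taking a point out again. Support for arbitrary deletions has mostly been designed one problem at a time, as Chan, Guerquin and Sozio did for $k$-center clustering. We show that it can be added to *every* deterministic streaming algorithm in the cell-probe model, where memory accesses are counted and computation is free.

Suppose that at most $N$ points are present at any time, and that a point and a state of the algorithm each fit in $s\ge\log_2 N$ bits. We maintain an ordering of the current points together with the exact state that the algorithm reaches on that ordering. Against an oblivious adversary, the expected amortized cost is $s^{O(1)}$ probes per insertion or deletion. Any guarantee that the algorithm offers for all orderings is therefore retained without loss. The summary need not be mergeable, and the order of deletions need not be known.

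We also treat randomized streaming algorithms that remain correct when points are repeated. For these, $O(s\log^6N/\delta^4)$ amortized probes suffice, and the error probability at each fixed time grows by at most $\delta$. We claim no bound on running time.

## 1 INTRODUCTION

Many machine learning and data mining tasks have good one-pass algorithms. Real datasets, however, also lose points, because records expire, are corrected, or are withdrawn by their owners. A deleted point may have influenced everything that a streaming algorithm did afterwards, so the only obvious remedy is to process the data again.

Chan, Guerquin and Sozio [6] showed that this is unnecessary for $k$-center clustering. They keep the ratio $2+\epsilon$ of the insertion-only algorithm [15] by choosing centers at random, so that a point is unlikely to matter when its removal would be expensive. They name the study of other learning problems in the fully dynamic model as their long-term goal. Their argument uses the geometry of $k$-center, and this raises a general question:

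> Does a small-memory streaming algorithm, by itself, imply that the same guarantee can be maintained under arbitrary deletions?

In our work, we answer this question in the cell-probe model, against the oblivious adversary of [6]. Let $s\ge\log_2N$ bound the number of bits in a point and in a state.

* **Every deterministic algorithm (Theorem 5.8).** We maintain an ordering of the current points and the state of the algorithm on it, with $s^{O(1)}$ expected amortized probes per update. The state is always correct, and only the cost is random. Nothing is assumed about the problem being solved.
* **Randomized algorithms that tolerate repeated points (Theorem 6.2).** We maintain an answer with $O(s\log^6N/\delta^4)$ amortized probes per update and additional error probability $\delta$ at each fixed time.

In particular, any problem with a deterministic streaming algorithm using polylogarithmic memory, on points of polylogarithmic size, has a fully dynamic data structure with polylogarithmic cell-probe cost. This includes approximation and promise problems for which small mergeable summaries provably do not exist [9].

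These are statements about memory accesses. The data structures use exhaustive search, and the exponent in the first theorem is large. For $k$-center itself, the dedicated algorithms [4, 6] are far better. What the theorems establish is that the phenomenon found in [6] needs no structure beyond small memory.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes the main data structure, and Section 5 analyzes it. Randomized streaming algorithms are the subject of Section 6. Section 7 lists open questions.

## 2 RELATED WORK

Fully dynamic algorithms that match a streaming guarantee are known for individual problems. Examples are minimum enclosing ball [8], $k$-center [4, 6] and submodular maximization [3]. They follow a principle that we take from [6]: the probability of triggering a repair should be inversely proportional to its cost.

General reductions have needed additional assumptions. Mergeable summaries [1] can be arranged in a balanced tree, in the spirit of Bentley and Saxe [5]. The same works for coresets whose error can be made arbitrarily small [13]. Feldman, Muthukrishnan, Sidiropoulos, Stein and Svitkina [9] proved that a deterministic streaming algorithm for a total order-invariant *function* can be made mergeable, using superpolynomial computation. They also proved that this fails for promise problems, for problems with several acceptable answers, and for private randomness.

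The reduction closest to ours is due to Peng and Rubinstein [16] (see also [7]). It turns an insertion-only algorithm with worst-case update time into a fully dynamic one, provided that the order of deletions is known. They show that this proviso is necessary when the algorithm is an oracle with opaque states of unrestricted size. We remove it by using a bound on the state and unrestricted computation. Table 1 compares these results.

| | Insertion-only algorithm | Deletions | Cost per update |
|---|---|---|---|
| [9] | deterministic, computes a total function | arbitrary | $O(\log N)$ merges |
| [16] | any, with worst-case update time | order known | polylogarithmic overhead in time |
| Theorem 5.8 | any deterministic one | oblivious | $s^{O(1)}$ probes |
| Theorem 6.2 | randomized, tolerates repetitions | oblivious | $O(s\log^6N/\delta^4)$ probes |

*Table 1: General reductions from the insertion-only to the fully dynamic model.*

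Dynamic word problems [10] keep the order of the letters fixed. The standard solution stores transition tables, which would take about $2^s$ cells each in our setting. The freedom to reorder is what lets us avoid them. Li, Nguyen and Woodruff [14] give a non-constructive structure theorem for streaming algorithms that already support deletions.

We borrow three tools. The first is the spread lemma, with its usual extraction of a kernel [2, 11]. The second is symmetrization [17]. The third is the device of keeping a random choice with probability equal to the ratio of its new and old weights [12].

## 3 NOTATION AND DEFINITIONS

Let $N\ge2$ bound the number of points present at any time. We fix an integer $s\ge\log_2N$ that is larger than a suitable absolute constant. Points are strings of at most $s$ bits. Multisets are covered by giving the copies of a point distinct tags, which the streaming algorithm ignores.

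**Definition 3.1 (Streaming Algorithm).** A deterministic streaming algorithm has a set $Q$ of at most $2^s$ states, an initial state $q_0$, a transition for each state and point, and an output for each state. We write $q\cdot w$ for the state reached from $q$ on a sequence $w$ of points.

A *problem* assigns a set of acceptable answers to each set $P$ of points. The algorithm *solves* it if the output of $q_0\cdot w$ is acceptable for every ordering $w$ of every $P$ with $|P|\le N$.

**Adversarial Model.** As in [6], the adversary chooses the whole sequence of insertions and deletions before any random choice is made. The sequence is revealed one update at a time. The set starts empty, and $P_t$ denotes it after $t$ updates.

**Cost Model.** We use the cell-probe model [18] with cells of $O(s)$ bits. The cost of an update is the number of cells read or written. Computation and random bits are free, but only the cells persist between updates. Sets are stored in balanced search trees, at $O(s)$ probes per operation.

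A nonempty family $\mathcal F$ of sets is *$\lambda$-spread* if every set $B$ is contained in at most $\lambda^{-|B|}|\mathcal F|$ of its members. We use the following result of Frankston, Kahn, Narayanan and Park [11], which builds on [2].

**Lemma 3.2 (Spread Lemma).** *There is a constant $C_0$ such that the following holds for all sufficiently large $\ell$. Let $\mathcal F$ be a $\lambda$-spread family of subsets of $S$, each of size at most $\ell$. Then a uniformly random subset of $S$ of any given size at least $C_0|S|\log_2\ell/\lambda$ contains a member of $\mathcal F$ with probability at least $3/4$.*

## 4 ALGORITHM

Cut the ordering into short words and record the state between consecutive words. When a point is deleted, we would like to replace its word by another one that connects the same two states. Nothing later in the run would then change. This is plausible, because there are many more words than states. Two difficulties arise.

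First, some points have no substitute, for instance a point that the algorithm stores. Deleting one forces us to change the recorded states along a longer stretch. We arrange the words in a tree and choose the states at random, so that doubling the stretch at least halves nothing more than the chance of needing it: every length of stretch has expected cost at most that of a full rebuild times its probability.

Second, substitutes must be taken from later in the ordering, where each one acts as a new deletion. One update could set off a growing cascade. We therefore build each word from a small *kernel* and many interchangeable points. The interchangeable points are taken from a list in a predetermined order, so they can be moved to the end of the ordering in advance. Only kernel points are taken without warning, and this happens too rarely to sustain a cascade.

### 4.1 Data Structure

We use the parameters
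$$\ell=2^{11}s^5,\qquad b_0=\ell\lceil4C_0\log_2\ell\rceil,\qquad b=16s^2b_0,\qquad R=32sb/\ell .$$
Thus $b=O(s^7\log s)$, $R=O(s^3\log s)$ and $6\le R\le b/64$.

**Certificates.** A *certificate* is a triple $c=(q,q',K)$, where $q,q'\in Q$ and the *kernel* $K$ is a set of at most $s$ points.

* A set $T$ *realizes* $c$ if some set $A$ of exactly $\ell$ points, with $K\subseteq A\subseteq K\cup T$, has an ordering $w$ with $q\cdot w=q'$.
* A *block* is a set of $b$ points. It *supports* $c$ if at least $3/4$ of its $b_0$-element subsets realize $c$.
* Disjoint blocks in a set $U$ are *coherent* if every certificate with kernel in $U$ that is supported by one of them is realized by each of them.

**Levels.** The ordering is a concatenation of levels $1,2,\ldots$. Level $j$ has an input set $V_j$ and a start state. For level 1 these are the current set and $q_0$.

A level *holds* some points of $V_j$, in an order that leads from its start state to its end state. The remaining points form $V_{j+1}$, and the end state is the start state of level $j+1$. The last level holds its whole input. Each $V_j$ is stored explicitly.

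Every other level keeps copies of $3m$ coherent blocks, where $m=2^h$ is fixed when the level is built. Of these, $m$ are *alphabets* $S_1,\ldots,S_m$. The other $2m$ form a list of *bundles*, with a pointer to the first unused one. A point of a block may be marked *gone*, and the mark stays until the level is rebuilt.

**The tree.** Each such level has a complete binary tree with leaves $1,\ldots,m$. A *position* is a pair $(q,i)\in Q\times\{0,\ldots,m\}$. Given a set $D$ of unavailable points, leaf $u$ has the following *options*:

* from $(q,i)$ to $(q,i)$, a single *idle* option;
* from $(q,i)$ to $(q',i+1)$, one option for each $K\subseteq S_u\setminus D$ such that $S_u$ supports $(q,q',K)$.

Support always refers to the original block $S_u$, including its unavailable points. Let $W_u(\alpha,\beta)$ be the number of options from position $\alpha$ to position $\beta$. For a node $v$ with left child $v'$ and right child $v''$, define
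$$W_v(\alpha,\beta)=\sum_\gamma\sqrt{W_{v'}(\alpha,\gamma)\,W_{v''}(\gamma,\beta)}.\tag{1}$$
If $q^*$ is the start state of the level, let
$$Z(D)=\sum_{q\in Q}W_{\rm root}\big((q^*,0),(q,m/2)\big).\tag{2}$$

A random *labeling* is drawn from the top down. The endpoints of the root are drawn in proportion to the terms of (2). A node with endpoints $(\alpha,\beta)$ draws $\gamma$ in proportion to the terms of (1). Its children receive the endpoints $(\alpha,\gamma)$ and $(\gamma,\beta)$ and continue independently. A leaf draws a uniform option. We call this law $G(D)$.

Exactly $m/2$ leaves are not idle, and the labeling gives each of them a certificate. Such a leaf holds a word of $\ell$ points that connects its two states. The word consists of its kernel and points of one bundle. The level's ordering is the concatenation of these words.

To *fill* a leaf, we release the points it holds. If it is not idle, we skip bundles that contain a gone point, use up the next bundle, and form the word from the kernel and that bundle. Coherence guarantees that this is possible.

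**Algorithm 1** Build($j$)

1. Discard all later levels and set $n\leftarrow|V_j|$. If $n<2b^2$, make $j$ the last level, run the streaming algorithm on $V_j$ from the start state, and return.
2. Set $e\leftarrow\lfloor n/(8Rb)\rfloor$. Let $m$ be the power of two in $(n/(8b),\,n/(4b)]$, and set $\eta\leftarrow24s^2/(mb)$.
3. Obtain $U$ from $V_j$ by excluding the next $e$ bundles of every earlier level.
4. Choose $3m$ coherent blocks in $U$ as the alphabets and bundles.
5. Among sets $D\subseteq\bigcup_uS_u$ with $|D|\le mb/4$, let $D^*$ minimize $\ln Z(D)+\eta|D|$.
6. Draw a labeling from $G(D^*)$, fill every leaf, compute $V_{j+1}$, and call Build($j+1$).

From then on, the unavailable points of the level are those of $D^*$ and those marked gone. Step 5 discards in advance the points whose loss would decrease $Z$ too quickly. We will use the inequalities
$$n/(16Rb)\le e<m/R .$$

### 4.2 Arbitrary Insertions

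An inserted point is added to every $V_j$. It belongs to no block, so it is held by the last level until some earlier level is rebuilt. A point released by a level is passed down in the same way. A point that re-enters $V_j$ does not lose an existing gone mark.

### 4.3 Arbitrary Deletions

When a leaf is filled with a newly drawn option outside Build, each point of its kernel is said to be *pulled*. Such a point is no longer available to later levels. A *removal* for level $j$ is a deletion by the adversary or a pull by a level $i<j$. Both are handled by Algorithm 2.

**Algorithm 2** Remove($x$) at one level

1. If $x$ lies in a block, mark it gone. If $x$ is not in the current kernel of a leaf, return.
2. Let $v$ be that leaf. We say that $v$ *breaks*.
3. If $v$ is the root, report that the root has broken and return.
4. Read the alphabets below $v$. Let $\sigma\in[0,1]$ be the ratio of the new to the old value of $W_v$ at the endpoints of $v$.
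5. With probability $1/(1+\sqrt\sigma)$, the parent of $v$ breaks too. In that case replace $v$ by its parent and go to step 3.
6. Otherwise, redraw the labeling below $v$ with the new weights, keeping the endpoints of $v$.

If $\sigma=0$, the parent breaks with certainty. Hence step 6 is well defined whenever it is reached.

### 4.4 All Pieces Together

During an update, level $j$ receives one *signal* for the update itself, one for each pull by an earlier level, and one for each bundle used or skipped by an earlier level. We call Build(1) at the start. For each update we change $V_1$ and then visit $j=1,2,\ldots$ as follows.

1. If $j$ is the last level, or if it has received more than $e$ signals since it was built, call Build($j$) and stop.
2. Call Remove for each removal of this update, stopping if the root breaks.
3. If the root has not broken, fill every leaf that was redrawn or that holds a gone point. A leaf that was not redrawn keeps its kernel.
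4. If the root broke or the list of bundles ran out, we say that an *accident* occurred. In that case call Build($j$) and stop. Otherwise, apply the resulting changes to $V_{j+1}$ and continue.

Each level has its own source of random bits. Observe that the behavior of a level never depends on later levels.

## 5 AMORTIZED ANALYSIS

Section 5.1 shows that certificates and coherent blocks exist. Section 5.2 analyzes one removal at one level, and Section 5.3 treats a whole update sequence.

### 5.1 Existence of Certificates

**Lemma 5.1.** *Let $S$ be a block, let $S'\subseteq S$ have at least $b/2$ points, and let $q\in Q$. Then $S$ supports a certificate $(q,q',K)$ with $K\subseteq S'$.*

*Proof.* Put $M=|S'|$ and $\lambda=M/(2\ell)$. Run the algorithm from $q$ on each $\ell$-subset of $S'$ in sorted order. Some state $q'$ is reached by a family $\mathcal F$ of at least $2^{-s}\binom M\ell$ subsets.

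Let $\mathcal F_K=\{A\setminus K:K\subseteq A\in\mathcal F\}$, and choose $K$ to maximize $\lambda^{|K|}|\mathcal F_K|$. Comparing with the empty set gives
$$2^{-s}\binom M\ell\le\lambda^{|K|}|\mathcal F_K|\le\lambda^{|K|}\Big(\frac\ell M\Big)^{|K|}\binom M\ell=2^{-|K|}\binom M\ell .$$
Hence $|K|\le s$.

Comparing $K$ with its supersets shows that $\mathcal F_K$ is $\lambda$-spread. Since $b/\lambda\le4\ell$, Lemma 3.2 shows that at least $3/4$ of the $b_0$-subsets of $S$ contain a member of $\mathcal F_K$. Each such subset realizes $(q,q',K)$. ∎

**Lemma 5.2 (Coherent Blocks).** *If $b^2\le|U|\le N$ and $3mb\le|U|$, then $U$ contains $3m$ coherent blocks.*

*Proof.* Choose the disjoint blocks uniformly at random. Fix a certificate $c$, and let $p$ be the probability that $b_0$ independent uniform points of $U$ realize it. Call a block *misleading* for $c$ in either of two cases: $p\ge1/4$ and the block does not realize $c$, or $p<1/4$ and the block supports $c$.

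Consider first a tuple of $b$ independent uniform points, with subsets understood as sets of indices. Split it uniformly at random into $g=16s^2$ groups of size $b_0$. The groups realize $c$ independently, each with probability $p$.

If $p\ge1/4$, the tuple fails to realize $c$ with probability at most $(3/4)^g$. Suppose instead that $p<1/4$. Given a tuple that supports $c$, Markov's inequality shows that at least half of the groups realize $c$ with probability at least $1/2$. By Hoeffding's inequality, the tuple therefore supports $c$ with probability at most $2\exp(-g/8)$.

The points of the tuple are distinct with probability at least $1/2$, and in that case they form a uniform block. So a given block is misleading for $c$ with probability at most $4\exp(-2s^2)$.

There are at most $2^s\cdot2^{2s}(2^s+1)^s\le\exp(s^2)$ pairs of a block and a certificate. For some choice of blocks, no pair is misleading. Then every supported certificate has $p\ge1/4$, and so is realized by all blocks. ∎

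### 5.2 Warmup: A Single Removal

Define the *work* of a call to Remove as the sum, over the nodes that break, of the number of leaves below the node. The work bounds the number of redrawn leaves. The call makes $O(s+b\cdot\text{work})$ probes.

**Lemma 5.3.** *Suppose that the labeling has law $G(D)$ and that a fixed point $x$ is removed. Put $Z=Z(D)$ and $Z'=Z(D\cup\{x\})$, and assume $Z'>0$. Then:*

1. *The root breaks with probability $1-Z'/Z$.*
2. *Given that the root does not break, the new labeling has law $G(D\cup\{x\})$.*
3. *The expected work is at most $(h+1)\,m\ln(Z/Z')$.*

*Proof.* We may assume that $x$ lies in an alphabet and $x\notin D$, since otherwise the tree is unaffected. Let $v_0,\ldots,v_h$ be the path from its leaf to the root, and let $W'$ denote the new weights.

We prove the following claim by induction on $i$. Given the endpoints $(\alpha,\beta)$ of $v_i$, this node does not break with probability $W'_{v_i}(\alpha,\beta)/W_{v_i}(\alpha,\beta)$. Given also that it does not break, the labeling below it has the law defined by $W'$.

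For $v_0$, the claim holds because the option is uniform and the leaf breaks exactly when the option contains $x$.

For the inductive step, let $v=v_{i+1}$ have children $v',v''$. Condition on its endpoints and on its choice $\gamma$, and let $\sigma$ be the ratio of new to old weight at $v_i$. By induction, $v$ breaks with probability
$$\frac{1-\sigma}{1+\sqrt\sigma}=1-\sqrt\sigma .$$
If $v$ does not break, then either $v_i$ did not break or it was redrawn. In both cases the labeling below $v_i$ has the new law. The other child is independent, and its weights have not changed.

The probability that $v$ chooses $\gamma$ and does not break is thus
$$\frac{\sqrt{W_{v'}(\alpha,\gamma)W_{v''}(\gamma,\beta)}}{W_v(\alpha,\beta)}\,\sqrt\sigma=\frac{\sqrt{W'_{v'}(\alpha,\gamma)W'_{v''}(\gamma,\beta)}}{W_v(\alpha,\beta)} .$$
These terms are proportional to the new law of $\gamma$, and they sum to $W'_v(\alpha,\beta)/W_v(\alpha,\beta)$. This proves the claim. Averaging over the endpoints of the root gives parts 1 and 2.

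Whenever a node breaks, its parent breaks with probability at least $1/2$. Hence $v_i$ breaks with probability at most $2^{h-i}(1-Z'/Z)$. It has $2^i$ leaves below it, so each of the $h+1$ nodes contributes at most $m(1-Z'/Z)\le m\ln(Z/Z')$ to the expected work. ∎

The square root in (1) is what allows a break to travel upwards using only the alphabets below the broken node. It also keeps $\ln Z$ small, as we show next.

### 5.3 Arbitrary Insertions and Deletions

**Lemma 5.4 (Potential).** *If $|D|\le mb/4$, then $0\le\ln Z(D)\le3s^2$. Moreover, if $|D|\le e$, then*
$$\ln Z(D^*)-\ln Z(D^*\cup D)\le\eta|D| .$$

*Proof.* If $|D|\le mb/4$, at least $m/2$ alphabets keep at least $b/2$ points. Choose $m/2$ of them. Going from left to right, apply Lemma 5.1 at the chosen leaves and let the others be idle. This gives a labeling of positive weight. By induction on (1), every positive weight is at least 1, so $Z(D)\ge1$.

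A leaf weight is at most $(b+1)^s\le2^{s^2}$, and there are at most $2^{2s}$ positions. By (1), the largest weight grows by a factor of at most $2^{2s}$ from one height to the next. As $h+1\le s$, we obtain $Z(D)\le2^{s^2+2sh+s}\le2^{3s^2}$.

For the last statement, we may assume that $D$ lies in the alphabets. Comparing $D^*$ with the empty set gives $\eta|D^*|\le3s^2$, that is, $|D^*|\le mb/8$. Since $e\le mb/8$, the set $D^*\cup D$ is a candidate in step 5 of Build. The inequality follows from the minimality of $D^*$. ∎

An *epoch* of a level that is not the last lasts from its construction until it is rebuilt or discarded.

**Lemma 5.5 (Invariants).** *There are at most $R$ levels, and Build is always well defined. After every update, the levels together form an ordering $w$ of the current set, and the end state of the last level is $q_0\cdot w$.*

*Proof.* Throughout an epoch, a level holds exactly $\ell m/2$ points. Hence $|V_j|$ changes by at most one per update as long as no earlier level is rebuilt.

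An epoch survives at most $e<m$ updates. Whenever level $j+1$ is built, we therefore have
$$|V_{j+1}|\le n+e-\ell m/2\le n-\ell m/4\le\Big(1-\frac{\ell}{32b}\Big)n,$$
where $n,e,m$ are the parameters of level $j$. It follows that there are at most $1+(32b/\ell)\ln N\le R$ levels.

Step 3 of Build thus excludes at most $Reb\le n/8$ points. So $|U|\ge7n/8\ge\max(b^2,3mb)$, and Lemma 5.2 applies. Lemma 5.4 shows that $G(D^*)$ exists.

During an epoch, a point can leave $V_j$ in three ways: it is deleted, it is pulled by an earlier level, or an earlier level takes it from a bundle. The first two are removals and mark the point gone. In an epoch that continues, the earlier levels have advanced by at most $e$ bundles in total. A point of the third kind was therefore excluded from $U$. Hence every unmarked point of a block of level $j$ is still in $V_j$.

After an update, no leaf holds a gone point. The alphabets are disjoint and each bundle is used once, so no point is held twice. The words of the leaves connect the states in the labeling. The endpoints of the root do not change during an epoch, so consecutive levels fit together. ∎

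**Charging Scheme.** Consider an epoch of level $j$ at the moment it starts, before its labeling is drawn. Condition on the earlier history of level $j$ and on *all* random choices of the levels $i<j$, including future ones. This fixes the signals that level $j$ will receive.

The *planned epoch* is the longest run of subsequent updates that brings at most $e$ signals and no rebuild of an earlier level. Let $d\le e$ be the number of removals in it. The actual epoch processes all of them unless an accident occurs.

Let $L$ be the total work of Remove on these removals, run until the root breaks and ignoring the supply of bundles. We charge $L$ to the $d$ removals.

**Lemma 5.6 (One Epoch).** *We have $\mathbb E[L]\le24s^3d/b\le d$. During its updates, the epoch makes at most $sL$ pulls, fills at most $L+d$ leaves, and advances by at most $L+d$ bundles. An accident occurs with probability at most $3d/m\le1/2$.*

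*Proof.* By Lemma 5.3, as long as the root has not broken, the labeling has the law $G$ for the current unavailable set. The bounds of that lemma telescope, and by Lemma 5.4 the total decrease of $\ln Z$ is at most $\eta d$. Therefore
$$\mathbb E[L]\le(h+1)m\eta d\le24s^3d/b .$$
For the same reason, the root breaks with probability at most $\eta d\le d/m$.

Each redrawn leaf causes at most $s$ pulls and uses at most one bundle. In addition, a removed bundle point either forces one leaf to be filled again or causes one bundle to be skipped. This gives the three counts.

More than $m$ bundles remain after Build. By Markov's inequality, they run out with probability at most $\mathbb E[L+d]/m\le2d/m$. Finally, $3d/m\le3/R\le1/2$. ∎

Fix a sequence of $T$ updates. Let $X_j$ be the number of deletions plus the number of pulls by levels $i<j$. Write $\sum_j^{\rm ep}$ for a sum over all epochs of level $j$.

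**Lemma 5.7 (No Cascade).** *For every $j$, we have $\mathbb E[X_j]\le3T$ and $\mathbb E\big[\sum_j^{\rm ep}d\big]\le6T$.*

*Proof.* Under the conditioning above, an epoch processes all its $d$ planned removals with probability at least $1/2$. Different epochs process different removals. Hence
$$\mathbb E\Big[\textstyle\sum_j^{\rm ep}d\Big]\le2\,\mathbb E[X_j].$$
By Lemma 5.6, the expected number of pulls by level $j$ is then at most
$$\frac{48s^4}{b}\,\mathbb E[X_j]\le\frac{\mathbb E[X_j]}R ,$$
because $1/R=64s^4/b$. Thus $\mathbb E[X_j]\le T+R^{-1}\sum_{i<j}\mathbb E[X_i]$. Induction gives $\mathbb E[X_j]\le(1+1/R)^{j-1}T\le3T$. ∎

**Theorem 5.8.** *Consider any deterministic streaming algorithm whose states and points fit in $s\ge\log_2N$ bits. There is a cell-probe data structure with $O(RN)$ cells of $O(s)$ bits that always maintains an ordering $w$ of the current set and the state $q_0\cdot w$. For every fixed sequence of $T$ insertions and deletions that starts from the empty set and keeps at most $N$ points, it makes $O(s^{21}T)$ probes in expectation.*

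*In particular, if the algorithm solves a problem, then an acceptable answer is available after every update with one probe.*

*Proof.* Correctness is Lemma 5.5. Each of the at most $R$ levels takes $O(N)$ cells.

By Lemmas 5.6 and 5.7, the expected work, number of filled leaves, and number of advanced bundles are $O(T)$ per level. Each of these units costs $O(Rbs)$ probes, including the changes to all later input sets. Updates and removals are handled within the same bound. The total over all levels is $O(R^2bs\,T)$. It also follows that each level receives $O(RT)$ signals in expectation.

A call to Build on $O(n)$ points costs $O(Rns)$ probes, including its recursive calls. Its searches involve only cells that it has already read. There are three causes of such a call.

* *Too many signals.* The cost is charged to more than $e\ge n/(16Rb)$ signals, at $O(R^2bs)$ each. Over all levels, this gives $O(R^4bs\,T)$.
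* *An accident.* The expected cost per epoch is $O(Rns\cdot d/m)=O(Rbs\,d)$. By Lemma 5.7, the total is $O(R^2bs\,T)$.
* *The last level.* Its input has at most $2b^2$ points, so it costs $O(Rb^2s)$ per update.

Since $b=O(s^7\log s)$ and $R=O(s^3\log s)$, the sum is $O(s^{21}T)$. ∎

## 6 RANDOMIZED STREAMING ALGORITHMS

A randomized streaming algorithm draws its initial state at random and may use fresh random bits at each step. Everything that it remembers, including hash seeds, is part of its $s$-bit state. Theorem 5.8 does not apply after fixing the random bits, because the ordering would then depend on them.

Let $H=\lceil\log_2N\rceil$. We say that the algorithm solves a problem *with repetitions and error $\rho$* if the following holds. On every fixed sequence of length at most $(H+1)N$ with at most $N$ distinct points, its output is acceptable for the set of those points with probability at least $1-\rho$. Tolerance of repetitions is natural for objectives that depend only on a set, such as $k$-center or the number of distinct elements.

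Our approach is to feed the algorithm a stream so noisy that it cannot tell whether the points deleted later were included. Fix $\delta\in(0,1)$, and let $\epsilon=\delta/(3H)$ and $p=\lceil2s/\epsilon^2\rceil$.

Given a set $U$ and an integer $d$, a *plan* is a tuple $\mathbf D=(D_1,\ldots,D_p)$ of subsets of $U$, each of size at most $d$. Its *pending set* is $\bigcup_iD_i$. To *execute* the plan, we toss fair coins $\beta_1,\ldots,\beta_p$ and feed the points of $U\setminus\bigcup_{i:\beta_i=1}D_i$ in sorted order.

For a set $D\subseteq U$, compare an execution from state $q$ with one in which the points of $D$ are also omitted. Let $\Delta(q,\mathbf D,D)$ be the total variation distance between the laws of the two end states.

**Lemma 6.1.** *For every distribution $\mu$ on states, there is a distribution on plans such that, for all $D\subseteq U$ with $|D|\le d$,*
$$\mathbb E_{\mathbf D}\,\mathbb E_{q\sim\mu}\,\Delta(q,\mathbf D,D)\le\epsilon .$$

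*Proof.* By the minimax theorem, it suffices to answer an arbitrary distribution $\nu$ on sets $D$. Draw $D_1,\ldots,D_p$ independently from $\nu$, and regard $D\sim\nu$ as $D_{p+1}$.

Fix $q$ and the sets. Toss $p+1$ fair coins, omit the sets whose coin is 1, and let $q'$ be the end state. The coins are independent, so
$$\sum_iI(\beta_i;q')\le I(\beta_1,\ldots,\beta_{p+1};q')\le s,$$
where information is measured in nats. The sets are exchangeable, so the expectation of $I(\beta_{p+1};q')$ over the sets is at most $s/(p+1)$.

The two laws that define $\Delta$ are those of $q'$ given $\beta_{p+1}=0$ and given $\beta_{p+1}=1$. Each is at distance $\Delta/2$ from their average. Pinsker's inequality therefore gives $I(\beta_{p+1};q')\ge\Delta^2/2$. By Jensen's inequality, $\mathbb E\Delta\le\sqrt{2s/(p+1)}\le\epsilon$. ∎

The lemma needs the law of the incoming state. We estimate it from independent runs, which leaves the plan independent of the run that produces the answer.

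**Data Structure.** Let $r_j=\lceil Cp2^jH/\epsilon^2\rceil$ for a large constant $C$, and let $k_j=1+\sum_{i<j}r_i$. For $j=H,\ldots,0$, level $j$ stores a pending set $B_j$ and $k_j$ states. It is rebuilt at every time divisible by $2^j$, higher levels first. At time 0, all pending sets are empty, and the states are independent initial states, drawn only when they are needed.

Level $H$ takes the current set as $B_H$ and draws fresh initial states. A level $j<H$ is rebuilt as follows.

1. Let $U_j$ consist of the current points that belong to $B_{j+1}$ or were inserted since level $j+1$ was rebuilt.
2. Apply Lemma 6.1 with $U=U_j$, $d=2^j$, and the empirical distribution of the last $r_j$ states of level $j+1$. Draw a plan $\mathbf D_j$, and let $B_j$ be its pending set.
3. Execute the plan from each of the first $k_j$ states of level $j+1$, with independent coins and random bits. Store the results.

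The answer is obtained by feeding $B_0$ to the single state of level 0.

**Theorem 6.2.** *Suppose that a randomized streaming algorithm, whose states and points fit in $s\ge\log_2N$ bits, solves a problem with repetitions and error $\rho$. For every $\delta\in(0,1)$, there is a fully dynamic cell-probe data structure with $O(s\log^6N/\delta^4)$ amortized probes per update. For every fixed update sequence and every time $t$, its answer is acceptable for $P_t$ with probability at least $1-\rho-\delta$.*

*Proof.* We have $|B_j|\le p2^j$ and $|U_j|\le(2p+1)2^j$. Rebuilding level $j$ costs $O(r_j)$ probes and happens once every $2^j$ updates. The amortized total is $O(pH^2/\epsilon^2)=O(sH^6/\delta^4)$.

Fix $t$, and consider the versions of the levels that are current at time $t$. We claim that, given the plans of the levels above $j$, the states of level $j+1$ are independent with a common law $\mu_{j+1}$. This holds at the top. It is preserved because $\mathbf D_j$ depends only on states that are then dropped, and on fresh randomness.

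The same conditioning determines $U_j$, and hence $E_j=U_j\setminus P_t$. Fewer than $2^j$ updates have occurred since level $j$ was rebuilt, so $|E_j|\le2^j$.

There are at most $(N+1)^{(p+1)2^j}$ pairs $(\mathbf D,D)$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ the empirical mean of $\Delta(q,\mathbf D,D)$ is within $\epsilon$ of its mean under $\mu_{j+1}$ for all of them. Together with Lemma 6.1, this gives
$$\mathbb E\big[\mathbb E_{q\sim\mu_{j+1}}\Delta(q,\mathbf D_j,E_j)\big]\le3\epsilon .\tag{3}$$

Now fix all plans. Consider an *ideal* run, which executes each plan with $E_j$ omitted and then feeds $B_0$. It contains only points of $P_t$. It also contains all of them, since a point of $U_j\cap P_t$ is either fed at level $j$ or is pending and moves on. Its length is at most $(H+1)N$, and its stream is independent of its own random bits. Its output is thus acceptable with probability at least $1-\rho$.

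Pass from the real run to the ideal run by changing one level at a time, starting from level 0. When level $j$ is changed, the higher levels are still real, so its incoming state has law $\mu_{j+1}$. The final law therefore moves by at most $\mathbb E_{q\sim\mu_{j+1}}\Delta(q,\mathbf D_j,E_j)$ in total variation. By (3), the expected sum of these distances is at most $3\epsilon H=\delta$. ∎

## 7 CONCLUSION AND FUTURE WORK

We showed that, in the cell-probe model and against an oblivious adversary, every deterministic streaming algorithm can be made fully dynamic at a cost polynomial in its memory, the size of a point and $\log N$. Its guarantee is unchanged. For randomized algorithms that tolerate repetitions, a cost nearly linear in the memory suffices, at the price of a small additional error probability.

Three questions remain. We do not know whether the result extends to randomized algorithms that must see each point exactly once. We have not tried to optimize the exponent in Theorem 5.8, and it would be interesting to bring it close to one. Finally, our reductions use unrestricted computation, and it is natural to ask for which classes of streaming algorithms they can be carried out in small running time.
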